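\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Property}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Kh}{\widehat K}
\newcommand{\eK}{\epsilon^{\mathrm{ker}}}
\newcommand{\eB}{\epsilon^{\mathrm{Bayes}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Gaussian equivalence on arbitrary hidden manifolds:\\
three extra tasks let a kernel match any learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvable theories of learning often describe a data set by its covariance. For the hidden manifold model this description rests on a Gaussian Equivalence Property, whose known forms restrict the generator and the learner and require high dimension. It cannot hold in general, since neural networks can outperform every fixed kernel. Here we show that its failure has a universal price. Suppose that labels are Gaussian random read-outs of a latent representation, which is related to the inputs in an arbitrary way. Then the mean squared error of \emph{any} learning algorithm is matched by a rule that is linear in the training labels and is built from \emph{three} other tasks on the same inputs. This holds for every generator and at every finite size, and three cannot be replaced by two. It follows that the Bayes-optimal error interlaces with the error of ridge regression with the posterior mean kernel. It also follows that the predictive law of $P$ labels is nearly Gaussian: its relative entropy to a Gaussian, summed over infinitely many tasks, is $O(P)$. We then remove the extra tasks in two cases. A Gaussian process is asymptotically Bayes-optimal on the hidden manifold model with unknown features, for almost all input dimensions. The same is true for deep teachers of width $D$ on a broad class of structured inputs, up to $o(D^2)$ samples.
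\end{abstract}

\maketitle

\section{Introduction}

The inputs on which neural networks succeed are far from Gaussian. Nevertheless, the learning curves of simple models on such inputs are often predicted well by Gaussian data with the same covariance~\cite{loureiro}. Goldt, M\'ezard, Krzakala and Zdeborov\'a~\cite{hmm} proposed a setting in which this can be understood. In their \emph{hidden manifold model} (HMM), the rows of a matrix $C\in\RR^{P\times D}$ are the latent coordinates of $P$ samples. The inputs are
\begin{equation}\label{eq:hmm}
X=f\big(CF/\sqrt D\big)\in\RR^{P\times N},
\end{equation}
where $F$ is a feature matrix and $f$ acts entrywise, and the labels depend only on $C$. Their Gaussian Equivalence Property (GEP) says that the pre-activations of the teacher and of a narrow student are jointly Gaussian in high dimension. The structure of the data then enters only through second moments.

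This property is tied to a class of generators, a class of students and a limit. The last section of Ref.~\cite{hmm} asks for deeper generators, deeper students, other training algorithms and more realistic latent distributions. Behind these requests lies one question: \emph{what can a learner extract from structured data beyond a covariance?}

Sometimes it can extract a great deal. A learner that uses only second moments is a kernel method, and there are simple problems on which kernel methods fail and neural networks succeed~\cite{ghorbani,refinetti}. A general answer must allow for these separations. The answer given here is that, for Gaussian read-outs and the square loss, they are never worth more than three additional labels per training input, provided by independent teachers.

\subsection{Main results}

In Sec.~\ref{sec:model} we keep a single ingredient of the HMM, namely a teacher with Gaussian weights acting on a latent representation. The joint law of the latent vectors and the inputs is arbitrary.

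Our central result is the \emph{Linearisation Property}~\ref{lin}. From any learner and three auxiliary tasks it constructs a rule that is linear in the labels of the target task. The error of this rule is at most that of the learner, for every realisation of the latent vectors. The construction is explicit, needs no prior, and has a short proof.

Two consequences hold for every prior and all $P$, $N$ and $D$. Let $\Kh_k$ be the posterior mean of the latent kernel $CC^\top/D$, given the inputs and $k$ auxiliary tasks. Property~\ref{inter} compares the Bayes-optimal error with the error of ridge regression with kernel $\Kh_k$:
\begin{equation*}
\eK_{k+3}\;\le\;\eB_k\;\le\;\eK_k .
\end{equation*}
The first inequality can be an equality. Property~\ref{gep} is a Gaussian equivalence for the joint law of the pre-activations on all $P$ samples, with no hypothesis on the generator. It covers non-linear teachers and classification.

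The lower bound above reduces the analysis of all learners to the study of one posterior mean. In Sec.~\ref{sec:single} we use it for a \emph{single} task. Property~\ref{unknown} treats the model~\eqref{eq:hmm} when $F$ is unknown, so that the manifold is hidden from the learner too. Property~\ref{deep} shows that a fixed kernel is optimal for deep teachers on structured inputs, well beyond the proportional regime. All proofs are in the appendices.

\subsection{Further related work}

\paragraph*{Gaussian equivalence.} Rigorous forms of the GEP and universality theorems for empirical risk minimisation are given in Refs.~\cite{goldt2,hulu,montanari}. There are extensions to deep random features~\cite{schroder} and to orthogonally invariant matrices~\cite{speicher}, and there are counterexamples~\cite{pesce}. Learning curves of generalised linear models on the HMM were derived in Ref.~\cite{gerace}. These results concern a given class of students or a given spectral statistic. They do not bound what another learner could achieve.

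\paragraph*{Bayesian deep networks.} Cui, Krzakala and Zdeborov\'a~\cite{cui} predicted that linear and kernel methods attain the Bayes-optimal regression error for deep random teachers on Gaussian inputs, when the number of samples is proportional to the width. Camilli et al.~\cite{camilli} proved the underlying equivalence for i.i.d.\ Gaussian inputs in this regime. That theorem is the closest earlier result to Property~\ref{deep}. Trained networks have also been described by renormalised or adaptive kernels, using methods of statistical physics for particular architectures and limits~\cite{li,seroussi}.

\paragraph*{Learning a kernel from several tasks.} Estimating a Gaussian process prior from earlier tasks is an established method~\cite{yu,lin}. Guarantees for multi-task representation learning~\cite{baxter,maurer,tripuraneni} compare the learner with one that knows the best representation. The amount of data they require therefore grows with the complexity of the representation. We compare with the best learner that has three tasks fewer, and no measure of complexity appears.

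\paragraph*{Tools.} The proof of Property~\ref{lin} combines the Gaussian interpolation identity~\cite{price} with Archimedes' theorem that a coordinate of a uniform point of the sphere $S^2$ is uniform. In one dimension it reduces to the shift from $\chi^2_n$ to $\chi^2_{n+2}$ that is familiar in shrinkage estimation~\cite{james}. We also use the relation between mutual information and mean squared error~\cite{gsv} and Talagrand's transport inequality~\cite{talagrand}. Bounding the effect of side information by its mutual information follows Refs.~\cite{russo,xu}. Averaging over the amount of revealed data is the idea of the pinning lemma~\cite{pin1,pin2}.

\subsection{Learning setup}

There are $P$ training samples $\mu=1,\dots,P$ and a test sample, denoted by $*$. The learner sees all the inputs $X$ and the vector $y\in\RR^P$ of training labels. It may also see the labels of auxiliary tasks on the training samples. A \emph{learner} is any measurable function $\phi$ of these data, and its generalisation error is $\EE(y_*-\phi)^2$. It is \emph{linear} if $\phi=b\cdot y$, where $b$ is a function of the inputs and the auxiliary tasks only.

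Let $Q$ be a positive semi-definite matrix indexed by $\{1,\dots,P,*\}$, and let $\Delta>0$. \emph{Kernel ridge regression} is the linear learner
\begin{equation}\label{eq:krr}
\phi=Q_{*\bullet}\,(Q_{\bullet\bullet}+\Delta I)^{-1}y ,
\end{equation}
where $\bullet$ stands for the training indices. It is the posterior mean under a Gaussian process prior with covariance $Q$ and noise variance $\Delta$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For symmetric matrices, $\langle A,B\rangle=\tr AB$.

\section{Hidden manifolds with an arbitrary generator}\label{sec:model}

Let $c_1,\dots,c_P,c_*\in\RR^D$ be latent vectors, collected in the rows of $C$, and let $X$ be the inputs. The pair $(C,X)$ may have \emph{any} joint law with $\EE\|C\|_F^2<\infty$. The latent kernel is
\begin{equation}
K_{\mu\nu}=c_\mu\cdot c_\nu/D .
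\end{equation}
A \emph{task} is a noisy random read-out of the latent vectors:
\begin{equation}\label{eq:task}
y^a_\mu=\frac{w^a\cdot c_\mu}{\sqrt D}+\sqrt\Delta\,z^a_\mu ,\qquad a=0,1,2,\dots
\end{equation}
Here $\Delta>0$. The entries of the teachers $w^a$ and of the noises $z^a$ are i.i.d.\ standard normal and independent of $(C,X)$. The target task is $y=y^0$. The other tasks are auxiliary, and $y^a\in\RR^P$ denotes their labels on the training samples. We set
\begin{equation}
\cF_k=\sigma(X,y^1,\dots,y^k),\qquad \Kh_k=\EE[K\mid\cF_k].
\end{equation}

This setting contains the model~\eqref{eq:hmm}, with $F$ known or unknown. It contains generators of any depth, clustered latent vectors and dependent samples. It also contains teacher networks of any depth with a Gaussian last layer. In that case $c_\mu$ is the last hidden layer of the teacher, and the tasks are its different output units. Sparse regression is the case in which $c_\mu$ consists of an unknown subset of the input coordinates.

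\section{The solution for an arbitrary generator}\label{sec:solution}

\subsection{The Linearisation Property}

\subsubsection{Statement of the Property}

For a Lipschitz function $\phi:\RR^P\to\RR^q$ with Jacobian $\nabla\phi$, and for three vectors in $\RR^P$, define the $q\times P$ matrix
\begin{equation}\label{eq:B}
B_\phi(y^1,y^2,y^3)=\int_{S^2}\nabla\phi\big(g_1y^1+g_2y^2+g_3y^3\big)\,dg ,
\end{equation}
where $dg$ is the uniform probability measure on the unit sphere of $\RR^3$. Let $\phi_{\rm odd}(y)=[\phi(y)-\phi(-y)]/2$.

\begin{theorem}[Linearisation Property]\label{lin}
Let $\Sigma$ be any positive definite matrix, and let $y,y^1,y^2,y^3$ be independent with law $\cN(0,\Sigma)$. For every Lipschitz $\phi$ and every $A\in\RR^{q\times P}$,
\begin{equation}\label{eq:lin}
\EE\big|B_\phi(y^1,y^2,y^3)\,y-Ay\big|^2=\EE\big|\phi_{\rm odd}(y)-Ay\big|^2\le\EE\big|\phi(y)-Ay\big|^2 .
\end{equation}
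More generally, for every Borel function $\phi$ there is a Borel map $B_\phi$, depending on neither $\Sigma$ nor $A$, such that~\eqref{eq:lin} holds whenever $\EE|\phi(y)|^2<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:lin}.

\subsubsection{Discussion}

Take any learner, for instance a deep network trained by many passes of stochastic gradient descent. Fix the inputs, the random seed and any auxiliary tasks that it already uses. Its prediction is then a function $\phi(y)$ of the training labels. Given $C$, the labels are Gaussian, and $y_*$ is a linear function $Ay$ plus an independent residual. Both $\Sigma$ and $A$ depend on $C$ and are unknown. Equation~\eqref{eq:lin} says that the linear learner $B_\phi\,y$, built from three fresh tasks, is at least as accurate as $\phi$ \emph{for every} $C$. The comparison therefore holds for Bayesian and minimax risks alike.

In general the three tasks do not reveal the representation. They supply $3P$ numbers, while $K$ may have of order $P^2$ free parameters. They are used to run the learner on synthetic labels with the correct law and to record its average response.

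The construction is efficient when the learner is Lipschitz and its gradient can be computed. If the integral in~\eqref{eq:B} is replaced by an average over $n$ independent points of the sphere, the estimate is unbiased. The error then increases by its variance, which is at most $n^{-1}\EE\|\nabla\phi(y)\Sigma^{1/2}\|_F^2$.

\subsection{Bayes-optimal learning and kernel learning interlace}

\subsubsection{Statement of the Property}

Let $\eB_k=\EE(y_*-\EE[y_*\mid\cF_k,y])^2$ be the smallest error of any learner with $k$ auxiliary tasks. Let $\eK_k$ be the error of kernel ridge regression~\eqref{eq:krr} with $Q=\Kh_k$.

\begin{theorem}[Interlacing]\label{inter}
For every joint law of $(C,X)$ and every $k\ge0$,
\begin{equation}\label{eq:inter}
\eK_{k+3}\le\eB_k\le\eK_k .
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\big(\eK_k-\eB_k\big)\le3\,\EE K_{**}.
\end{equation}
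If $P=1$, then $\eB_k=\eK_{k+3}$. For every $P$ there is a law for which $\eB_k<\eK_{k+2}$ for all $k$.
\end{theorem}

The proof is in Appendix~\ref{app:inter}.

\subsubsection{Discussion}

The kernel $\Kh_k$ is fixed before any label of the target task is seen. Equation~\eqref{eq:sum} thus bounds the total benefit of adapting the representation to the current task, over an unlimited sequence of tasks. For a signal of unit variance, the average benefit over $n$ tasks is at most $3/n$. This is so even when the representation remains largely unknown after all $n$ tasks.

There is no conflict with lower bounds for kernel methods, which concern $\eK_0$. The property says that whenever a learner improves on the best fixed kernel, three independent tasks improve the kernel by at least the same amount.

The Gaussian read-out cannot be dropped. Suppose that $D=P=1$, that $c_1=c_*=1$, and that the teachers are uniform signs. Auxiliary tasks are then useless, and the optimal rule $\tanh(y/\Delta)$ is strictly better than every linear one.

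\subsection{A Gaussian Equivalence Property for every generator}

\subsubsection{Statement of the Property}

We now drop the test sample, so that $K$ and $\Kh_k$ are $P\times P$. A teacher with $M$ hidden units has $M$ vectors of noisy pre-activations, each of the form~\eqref{eq:task}. From the point of view of the learner, their law is a mixture of Gaussians over the posterior of $K$. We measure its distance to a single Gaussian by
\begin{equation}
\cD_{k,M}=\EE\,\KL\Big(\mathrm{Law}\big(y^{k+1},\dots,y^{k+M}\mid\cF_k\big)\,\Big\|\,\cN(0,\Kh_k+\Delta I)^{\otimes M}\Big).
\end{equation}
We also define
\begin{equation}
\ell_k=\tfrac12\,\EE\big[\log\det(\Kh_k+\Delta I)-\log\det(K+\Delta I)\big],\qquad s=\frac{\EE\tr K}{P}.
\end{equation}
By concavity of $\log\det$, the sequence $\ell_k$ is non-negative and non-increasing, and $\ell_0\le\frac P2\log(1+s/\Delta)$.

\begin{theorem}[Bayesian Gaussian Equivalence Property]\label{gep}
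For every joint law of $(C,X)$ and every $k\ge0$,
\begin{equation}\label{eq:info}
\ell_{k+3}\le I(K;y^{k+1}\mid\cF_k)\le\ell_k .
\end{equation}
Consequently, for every $M\ge1$,
\begin{equation}\label{eq:gep}
\frac1P\sum_{k=0}^\infty\cD_{k,M}\le\frac{M(M+5)}4\,\log\Big(1+\frac s\Delta\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gep}.

\subsubsection{Discussion}

\paragraph*{Non-linear teachers.} Let the label of sample $\mu$ be any function, possibly random, of $(y^{k+1}_\mu,\dots,y^{k+M}_\mu)$. This includes classification. It also includes the two-layer teachers of Ref.~\cite{hmm}, with an arbitrarily small noise on their pre-activations. The \emph{Gaussian process learner} predicts label $\mu$ from the labels $1,\dots,\mu-1$ by Bayes' rule, as if the pre-activations had law $\cN(0,\Kh_k+\Delta I)^{\otimes M}$.

By data processing and the chain rule, the expected relative entropies between the true predictive laws and those of this learner sum to at most $\cD_{k,M}$. For a loss with values in $[0,1]$, acting on a wrong law costs at most twice the total variation distance. The inequalities of Pinsker and Jensen then give
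\begin{equation}\label{eq:excess}
\text{excess loss over the Bayes-optimal learner, averaged over }\mu\ \le\ \sqrt{2\cD_{k,M}/P}.
\end{equation}

\paragraph*{Information and covariance estimation.} The number $\ell_k$ is the Bayes risk for estimating $\Sigma=K+\Delta I$ from $\cF_k$, under the loss $\KL(\cN(0,\Sigma)\|\cN(0,\widehat\Sigma))$. Summing~\eqref{eq:info} gives
\begin{equation}\label{eq:duncan}
0\le\sum_{k=0}^{n-1}\ell_k-I(K;y^1,\dots,y^n\mid X)\le3\ell_0\qquad\text{for all }n .
\end{equation}
When $n$ is proportional to $P$, the sum and the mutual information can both be of order $P^2$, while their difference is $O(P)$. At this scale, and for every prior on a covariance matrix, the mutual information is the integral of the optimal estimation error. This is a counterpart for covariances of the relation of Ref.~\cite{gsv} for means.

\section{Analytical results for a single task}\label{sec:single}

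\subsection{A criterion}

By the previous section, a non-linear learner can gain only if a few extra tasks move the posterior mean kernel. We measure this movement by
\begin{equation}
\tau_m=\frac1P\,\EE\big\|\Kh_m-\Kh_0\big\|_1 .
\end{equation}
From now on the auxiliary tasks appear only in the proofs. Let $\bar\epsilon^{\rm Bayes}$ and $\bar\epsilon^{\rm ker}$ be the errors with $k=0$ when one of the $P$ samples, chosen uniformly, is the test sample and the others are used for training. For exchangeable samples these are the usual generalisation errors. By the Schur complement formula,
\begin{equation}\label{eq:loo}
\bar\epsilon^{\rm ker}=\frac1P\sum_{\mu=1}^P\EE\,\frac1{[(\Kh_0+\Delta I)^{-1}]_{\mu\mu}} .
\end{equation}

\begin{lemma}\label{crit}
Let $\kappa=P^{-1}\sum_\mu\EE(K_{\mu\mu}+\Delta)^2<\infty$. Then
\begin{equation}
\frac{\cD_{0,M}}P\le\frac{M\,\tau_{M+2}}{2\Delta},\qquad
0\le\bar\epsilon^{\rm ker}-\bar\epsilon^{\rm Bayes}\le2\Big(\frac{\kappa^2\tau_3}{\Delta^2}\Big)^{1/3}.
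\end{equation}
\end{lemma}

This lemma and the next two properties are proved in Appendix~\ref{app:single}. In both properties $\Delta$ and $M$ are fixed.

\subsection{The hidden manifold model with unknown features}

Let $F$ have i.i.d.\ standard normal entries that the learner does not see. We allow for pixel noise by writing
\begin{equation}\label{eq:pixels}
X_{\mu i}=f\big((CF)_{\mu i}/\sqrt D,\ \xi_{\mu i}\big),\qquad i=1,\dots,N ,
\end{equation}
where the $\xi_{\mu i}$ are i.i.d.\ standard normal and $f$ is a fixed measurable function. The learner may also be given further data $X^\circ$, which we count as part of the inputs. The pair $(C,X^\circ)$, the features and the noise are mutually independent, and $(C,X^\circ)$ does not depend on $N$.

\begin{theorem}\label{unknown}
Suppose that, as $P\to\infty$, $\EE\|K\|^2$ is bounded and $\max_{\mu,\nu}|K_{\mu\nu}-\delta_{\mu\nu}|\to0$ in probability. Suppose also that $\EE[u\mid f(u,\xi)]$ is not almost surely zero, where $u$ and $\xi$ are independent standard normal variables. Then, for every sequence $N_{\max}\to\infty$,
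\begin{equation}
\frac1{N_{\max}}\sum_{N=1}^{N_{\max}}\Big[\frac{\cD_{0,M}}P+\bar\epsilon^{\rm ker}-\bar\epsilon^{\rm Bayes}\Big]\longrightarrow0 ,
\end{equation}
where the bracket is evaluated for the model with $N$ pixels.
\end{theorem}

The hypotheses on $K$ hold for the Gaussian latent vectors of Ref.~\cite{hmm} when $P/D$ is bounded. The hypothesis on $f$ holds whenever the coefficient $b=\EE[uf(u)]$ of that paper is non-zero, for example for the sign and the ReLU. Take $N_{\max}$ proportional to $D$. Then, for all but a vanishing fraction of input dimensions, the Bayes-optimal regression error on the HMM is given by~\eqref{eq:loo} up to $o(1)$, with $\Kh_0=\EE[CC^\top/D\mid X]$. For non-linear teachers, the Gaussian process learner with this kernel is optimal in the sense of~\eqref{eq:excess}.

Optimal learning thus separates into an unsupervised step, which estimates the kernel from the inputs, and Gaussian process inference on the labels. Training the two steps jointly gains nothing at leading order. The first step is a matrix factorisation of extensive rank~\cite{maillard1,pourkamali,he}. The proof needs no description of its posterior. It uses the fact that each pixel is itself the label of a random teacher.

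The property has a second reading. Let $X^\circ$ be the output of an arbitrary deep generator, and let $f$ be the sign. The columns~\eqref{eq:pixels} are then $N$ auxiliary \emph{classification} tasks, and their number may grow arbitrarily slowly.

\subsection{Deep teachers with subquadratically many samples}

Let $X\in\RR^{P\times N}$ have any law, and let the labels be produced by a random network of fixed depth $L$ and width $D$:
\begin{equation}
H_0=X,\qquad H_l=g\big(H_{l-1}W_l/\sqrt{d_{l-1}}\big),\qquad C=H_L .
\end{equation}
Here $d_0=N$ and $d_1=\dots=d_L=D$, and the activation $g$ is a fixed Lipschitz function. The weights are i.i.d.\ standard normal, independent of $X$, and unknown. Let $K^{(l)}=H_lH_l^\top/d_l$. In this model $\Kh_0$ is the prior kernel of the architecture. It can be estimated by sampling random networks, without any training.

\begin{theorem}\label{deep}
Suppose that $P^{-1}\sum_\mu\EE(K^{(0)}_{\mu\mu})^2$ is bounded and that
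\begin{equation}\label{eq:top}
\frac1D\max_{0\le l<L}\|K^{(l)}\|\to0\quad\text{in probability}.
\end{equation}
Then $\cD_{0,M}/P\to0$ and $\bar\epsilon^{\rm ker}-\bar\epsilon^{\rm Bayes}\to0$.

In particular, the conclusion holds for all $P=o(D^2)$ in the following case: $g$ is odd, $N$ is proportional to $D$, and the inputs are i.i.d.\ images of a standard Gaussian vector under an odd generator with bounded Lipschitz constant.
\end{theorem}

The inputs in the first statement may be deterministic. In the second, the generator may have any depth and any latent dimension, and $g$ may be the sigmoidal activation of Ref.~\cite{hmm}. The order $D^2$ is the number of weights. At that order neural networks have been observed to outperform kernels~\cite{cui}, and a teacher with quadratic activation can be learnt perfectly~\cite{maillard2}. The range of the property should therefore not be expected to extend further.

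\section{Concluding perspectives}

For teachers with Gaussian read-outs, one matrix, the posterior mean of the latent kernel, accounts for the effect of data structure on optimal learning, up to a shift of three tasks. We close with the questions that this leaves open.

\paragraph*{Computing the kernel.} We have not evaluated $\Kh_0$ for the non-linear HMM, and for a general prior it may be hard to compute. Our results place the computational difficulty of regression in this step.

\paragraph*{Multi-layer generators without auxiliary tasks.} The results of Sec.~\ref{sec:solution} hold for generators of any depth. When all layers of the generator are unknown and the labels depend on its innermost layer, we do not know whether the auxiliary tasks can be removed. By Lemma~\ref{crit}, it would suffice to show that $\tau_m\to0$.

\paragraph*{Other losses and other inputs.} The identity~\eqref{eq:lin} uses the square loss and tasks that share their training inputs. For other losses we have only the averaged bound~\eqref{eq:excess}. Tasks with different inputs are not covered.

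\appendix

\section{The Linearisation Property}\label{app:lin}

\subsection{Lipschitz functions}

The map $\phi\mapsto B_\phi$ is linear and sends the function $y\mapsto Ay$ to $A$. We may therefore take $A=0$. Treating the coordinates of $\phi$ separately, we may also take $q=1$.

Write $y=\Sigma^{1/2}\zeta$ and $(y^1,y^2,y^3)=\Sigma^{1/2}Z$, where $\zeta\in\RR^P$ and $Z\in\RR^{P\times3}$ have i.i.d.\ standard normal entries. Put $\psi(\zeta)=\phi(\Sigma^{1/2}\zeta)$. For each unit vector $g$, the vector $Zg$ is standard Gaussian. By the theorems of Rademacher and Fubini, the integral~\eqref{eq:B} is thus defined almost surely. By the chain rule, $B_\phi\,y=\zeta\cdot\int\nabla\psi(Zg)\,dg$. Since $\zeta$ is independent of $Z$,
\begin{equation}\label{eq:double}
\EE(B_\phi\,y)^2=\int_{S^2}\!\int_{S^2}\EE\big[\nabla\psi(Zg)\cdot\nabla\psi(Zg')\big]\,dg\,dg' .
\end{equation}
The vectors $Zg$ and $Zg'$ are jointly Gaussian with cross-covariance $tI$, where $t=g\cdot g'$.

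Let $\psi=\sum_{j\ge0}\psi_j$ be the Hermite expansion of $\psi$, with $\psi_j$ of degree $j$. The components of $\nabla\psi_j$ have degree $j-1$, and $\EE|\nabla\psi_j|^2=j\,\EE\psi_j^2$. Mehler's formula gives
\begin{equation}
\EE\big[\nabla\psi(Zg)\cdot\nabla\psi(Zg')\big]=\sum_{j\ge1}j\,t^{j-1}\,\EE\psi_j^2 .
\end{equation}
The series converges uniformly on $[-1,1]$, because $\sum_j j\,\EE\psi_j^2=\EE|\nabla\psi|^2<\infty$.

By Archimedes' theorem, $t$ is uniform on $[-1,1]$. This is where the number three enters. We have
\begin{equation}
\frac12\int_{-1}^1j\,t^{j-1}\,dt=\begin{cases}1&j\text{ odd},\\0&j\text{ even}.\end{cases}
\end{equation}
Hence~\eqref{eq:double} equals $\sum_{j\text{ odd}}\EE\psi_j^2=\EE\,\phi_{\rm odd}(y)^2$. The inequality in~\eqref{eq:lin} holds because the odd and even parts of a function are orthogonal.

\subsection{Borel functions}

We have shown that $\EE\|B_\phi\Sigma^{1/2}\|_F^2\le\EE|\phi(y)|^2$. Let $\phi$ be bounded and Borel. Choose uniformly bounded functions $\phi_n\in C_c^\infty$ that converge to $\phi$ Lebesgue almost everywhere. For every $\Sigma$ they converge in $L^2(\cN(0,\Sigma))$, so $B_{\phi_n}$ converges in $L^2(\cN(0,\Sigma)^{\otimes3})$.

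These Gaussian measures are mutually absolutely continuous, and so they define the same convergence in probability. The limit $B_\phi$ can therefore be chosen independently of $\Sigma$. Linearity and~\eqref{eq:lin} pass to the limit. For unbounded $\phi$, apply the same argument to its truncations, using those $\Sigma$ for which $\EE|\phi(y)|^2<\infty$. \qed

\section{Interlacing and Gaussian equivalence}

\subsection{A conditional form of the Linearisation Property}

\begin{lemma}\label{cond}
Let $\cG$ be a $\sigma$-field. Suppose that, given $\cG$ and $C$, the pair $(v,y)$ is centred Gaussian, the covariance of $y$ is positive definite, and $y',y'',y'''$ are independent copies of $y$ that are independent of $(v,y)$. Suppose that $\EE|v|^2+\EE|y|^2<\infty$. Then
\begin{equation}
\inf_B\EE|v-By|^2\le\EE\big|v-\EE[v\mid\cG,y]\big|^2 ,
\end{equation}
where $B$ ranges over bounded matrices that are measurable with respect to $(\cG,y',y'',y''')$.
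\end{lemma}

\begin{proof}
Consider estimators of the form $\phi=\sum_j\mathbf 1_{E_j}\phi_j(y)$, where $(E_j)$ is a finite partition in $\cG$ and $\phi_j\in C_c^\infty$. They are dense among the square integrable functions of $(\cG,y)$. For such an estimator put $B=\sum_j\mathbf 1_{E_j}B_{\phi_j}(y',y'',y''')$.

Given $\cG$ and $C$, write $v=Ay+r$, where $r$ is centred and independent of $y,y',y'',y'''$. The conditional errors of $\phi$ and of $By$ both contain the term $\EE[|r|^2\mid\cG,C]$. By~\eqref{eq:lin}, the remaining term is no larger for $By$ than for $\phi$. Take expectations, and then the infimum over $\phi$.
\end{proof}

\subsection{Proof of Property~\ref{inter}}\label{app:inter}

\paragraph*{The inequalities.} The teacher and the noise of the target task are independent of $(C,\cF_k)$. The conditional second moment of $(y,y_*)$ given $\cF_k$ is therefore $\Kh_k+\Delta I$. It follows that~\eqref{eq:krr} with $Q=\Kh_k$ is the best linear learner:
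\begin{equation}\label{eq:bestlin}
\eK_k=\min_{b\ \cF_k\text{-measurable}}\EE(y_*-b\cdot y)^2 .
\end{equation}
Apply Lemma~\ref{cond} with $\cG=\cF_k$, $v=y_*$, and the copies $y^{k+1},y^{k+2},y^{k+3}$. It gives $\eK_{k+3}\le\eB_k$. The inequality $\eB_k\le\eK_k$ holds by definition.

By~\eqref{eq:bestlin}, $\Delta\le\eK_k\le\EE K_{**}+\Delta$ for all $k$. Summing $\eK_k-\eB_k\le\eK_k-\eK_{k+3}$ gives~\eqref{eq:sum}.

\paragraph*{The case of equality.} Let $P=1$, $\Sigma=K_{11}+\Delta$ and $\beta=K_{1*}/\Sigma$. Given $C$, we have $y_*=\beta y+r$ with $r$ independent of $y$. Tilt the law of $(C,X)$ by the factor $\Sigma/\EE\Sigma$. Under this tilted law, let $m_k$ be the minimal mean squared error for estimating $\beta$ from $X$ and $k$ samples of $\cN(0,\Sigma)$.

A linear learner has error $\EE r^2+\EE[\Sigma(\beta-b)^2]$. Hence
\begin{equation}
\eK_k=\EE r^2+m_k\,\EE\Sigma .
\end{equation}
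Since $y\ne0$ almost surely, a general learner can be written as $by$ with $b$ depending also on $y$. Its error is $\EE r^2+\EE[y^2(\beta-b)^2]$. Tilting by $y^2/\EE\Sigma$ gives $(C,X)$ the same tilted law as before. It turns $y^2/\Sigma$ into an independent $\chi^2_3$ variable, and the sign of $y$ remains independent and uniform.

Now $\Sigma\chi^2_3$ is also the law of the sum of squares of three samples of $\cN(0,\Sigma)$, which is a sufficient statistic for them. So $\eB_k=\EE r^2+m_{k+3}\,\EE\Sigma=\eK_{k+3}$.

\paragraph*{Two tasks do not suffice.} Take $X$ constant and $D=1$, and let $(c_1,c_*)$ be $(1,1)$ or $(2,-1)$ with equal probability. The two cases have different values of $\Sigma$ and of $\beta$. Each new sample changes the posterior almost surely, so $m_k$ is strictly decreasing. Thus $\eB_k=\eK_{k+3}<\eK_{k+2}$. For larger $P$, add samples with $c_\mu=0$. \qed

\subsection{Proof of Property~\ref{gep}}\label{app:gep}

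Let $v=Cw^0/\sqrt D$. For $0<\gamma\le1/\Delta$ put $y_\gamma=v+z^0/\sqrt\gamma$, so that $y_{1/\Delta}=y$. Adding independent noise of variance $1/\gamma-\Delta$ to $y^{k+1},y^{k+2},y^{k+3}$ produces three conditionally independent copies of $y_\gamma$.

Given $\cF_{k+3}$ and the added noise, the second moment of $v$ is $\Kh_{k+3}$. The best linear estimate of $v$ from $y_\gamma$ then has conditional error $\tr[\Kh_{k+3}(I+\gamma\Kh_{k+3})^{-1}]$. Lemma~\ref{cond} gives
\begin{equation}\label{eq:mmse}
\EE\big|v-\EE[v\mid\cF_k,y_\gamma]\big|^2\ge\EE\tr\big[\Kh_{k+3}(I+\gamma\Kh_{k+3})^{-1}\big].
\end{equation}

We use the following theorem of Guo, Shamai and Verd\'u~\cite{gsv}. For a random vector $v$ with finite second moment and an independent standard Gaussian vector $z$,
\begin{equation}
I(v;\sqrt{\gamma_0}\,v+z)=\frac12\int_0^{\gamma_0}\EE\big|v-\EE[v\mid\sqrt\gamma\,v+z]\big|^2\,d\gamma .
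\end{equation}
Apply it conditionally on $\cF_k$, with $\gamma_0=1/\Delta$, and insert~\eqref{eq:mmse}. We obtain
\begin{equation}
I(v;y\mid\cF_k)\ge\tfrac12\,\EE\log\det(I+\Kh_{k+3}/\Delta).
\end{equation}
In terms of the differential entropy $h$, this is the first inequality in
\begin{equation}\label{eq:entropy}
\tfrac12\,\EE\log\det\big[2\pi e(\Kh_{k+3}+\Delta I)\big]\le h(y\mid\cF_k)\le\tfrac12\,\EE\log\det\big[2\pi e(\Kh_k+\Delta I)\big].
\end{equation}
The second holds because Gaussians maximise entropy for a given second moment.

Subtract $h(y\mid K,\cF_k)=\frac12\EE\log\det[2\pi e(K+\Delta I)]$ from~\eqref{eq:entropy}. Since $y$ and $y^{k+1}$ have the same law given $(K,\cF_k)$, this proves~\eqref{eq:info}.

Each of $y^{k+1},\dots,y^{k+M}$ has conditional second moment $\Kh_k+\Delta I$ given $\cF_k$. The chain rule for entropy therefore yields
\begin{equation}\label{eq:chain}
\cD_{k,M}=\sum_{j=0}^{M-1}\big[\ell_k-I(K;y^{k+j+1}\mid\cF_{k+j})\big]\le\sum_{j=0}^{M-1}(\ell_k-\ell_{k+j+3}).
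\end{equation}
The sum over $k$ telescopes. It is at most $\sum_{j<M}(j+3)\,\ell_0=\frac12M(M+5)\,\ell_0$, which gives~\eqref{eq:gep}. \qed

\section{Derivation of the results for a single task}\label{app:single}

\subsection{Proof of Lemma~\ref{crit}}

For positive semi-definite $Q$ and $Q'$, differentiation along the segment between them and the resolvent identity give
\begin{align}
\big|\log\det(Q+\Delta I)-\log\det(Q'+\Delta I)\big|&\le\|Q-Q'\|_1/\Delta,\label{eq:l1}\\
\big\|(Q+\Delta I)^{-1}-(Q'+\Delta I)^{-1}\big\|_1&\le\|Q-Q'\|_1/\Delta^2.\label{eq:l2}
\end{align}
By~\eqref{eq:chain}, $\cD_{0,M}\le M(\ell_0-\ell_{M+2})$. The first claim follows from~\eqref{eq:l1}.

Let $e_\mu=1/[(\Kh_0+\Delta I)^{-1}]_{\mu\mu}$, and define $e'_\mu$ in the same way from $\Kh_3$. Apply Property~\ref{inter} with $\mu$ as the test sample. Revealing the auxiliary labels at $\mu$ as well can only lower the minimum in~\eqref{eq:bestlin}. Hence $\bar\epsilon^{\rm Bayes}\ge P^{-1}\sum_\mu\EE e'_\mu$.

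For any $R>0$, distinguishing the cases $e_\mu\le R$ and $e_\mu>R$ gives
\begin{equation}
e_\mu-e'_\mu\le R^2\Big|\frac1{e'_\mu}-\frac1{e_\mu}\Big|+\frac{e_\mu^2}R .
\end{equation}
The absolute values of the diagonal entries of a matrix sum to at most its trace norm. Also $e_\mu\le(\Kh_0)_{\mu\mu}+\Delta$. Using~\eqref{eq:l2} and Jensen's inequality, we get
\begin{equation}
\bar\epsilon^{\rm ker}-\bar\epsilon^{\rm Bayes}\le R^2\tau_3/\Delta^2+\kappa/R .
\end{equation}
Choose $R^3=\kappa\Delta^2/\tau_3$, or let $R\to\infty$ if $\tau_3=0$. \qed

\subsection{Two auxiliary facts}

Fix $m$ and let $S=(y^1,\dots,y^m)$. The law of $S$ given $(C,X)$ depends only on $K$. By~\eqref{eq:duncan},
\begin{equation}\label{eq:budget}
I(C;S\mid X)=I(K;S\mid X)\le m\ell_0\le\frac{mP}2\log\Big(1+\frac s\Delta\Big).
\end{equation}
In both applications $s$ is bounded, so this information is $O(P)$.

\begin{lemma}\label{decouple}
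Let $Z$ be a standard Gaussian vector independent of $G$, and let $S$ be any random variable. On an extended probability space there is a standard Gaussian vector $Z'$, independent of $(G,S)$, with $\EE|Z-Z'|^2\le2I(Z;S\mid G)$.
\end{lemma}

\begin{proof}
Talagrand's inequality~\cite{talagrand} states that any law $\pi$ can be coupled with the standard Gaussian law $\pi_0$ at mean squared distance at most $2\KL(\pi\|\pi_0)$. Apply it to the law of $Z$ given $(G,S)$, choosing optimal couplings measurably~\cite[Cor.~5.22]{villani}. The expected relative entropy is $I(Z;S\mid G)$.
\end{proof}

We shall also use the elementary bound
\begin{equation}\label{eq:gram}
\|VV^\top-V'V'^\top\|_1\le(\|V\|_F+\|V'\|_F)\,\|V-V'\|_F .
\end{equation}

\subsection{Proof of Property~\ref{unknown}}

The bounds of Lemma~\ref{crit} are concave in $\tau_m$, and $\kappa$ is bounded. It is thus enough to show that the average of $\tau_m$ over $N\le N_{\max}$ tends to zero, for each fixed $m$. The idea is that a large but fixed number $n$ of further pixels moves the kernel at least as much as $S$ does, up to a small error. All estimates below are uniform in $N$.

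\paragraph*{An estimator of the kernel.} By the hypothesis on $f$, there is a bounded measurable $\chi$ such that $\varphi=\chi\circ f$ satisfies
\begin{equation}
\EE\,\varphi(u,\xi)=0,\qquad \EE[u\,\varphi(u,\xi)]=1 .
\end{equation}
One can take a multiple of the centred sign of $\EE[u\mid f(u,\xi)]$.

Let $G$ consist of $X^\circ$ and the first $N$ pixel columns, and let $Y$ be the next $n$ columns. Let $Z$ collect the features and the noise of these $n$ columns. Then $Y$ is a function of $(C,Z)$, and $Z$ is independent of $(C,G,S)$. Put $V=\chi(Y)$, applied entrywise, and
\begin{equation}
R=K+(\EE\varphi^2-1)I-\frac1nVV^\top .
\end{equation}

We claim that
\begin{equation}\label{eq:bias}
\EE\big\|\EE[R\mid C]\big\|_1=o(P).
\end{equation}
This is the covariance computation behind the GEP of Ref.~\cite{hmm}, with samples and pixels exchanged. Given $C$, a column of $V$ has entries $v_\mu=\varphi(u_\mu,\xi_\mu)$, where $u\sim\cN(0,K)$. Let $\omega=\max_{\mu,\nu}|K_{\mu\nu}-\delta_{\mu\nu}|$. On the event $\omega\le1/2$, set $\tilde v_\mu=\varphi(u_\mu/\sqrt{K_{\mu\mu}},\xi_\mu)$.

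Dilations act continuously in Gaussian $L^2$ on the bounded function $\varphi$. Hence $\EE[(v_\mu-\tilde v_\mu)^2\mid C]\le r(\omega)$, where $r$ is bounded and $r(\omega)\to0$ as $\omega\to0$. By~\eqref{eq:gram}, replacing $v$ by $\tilde v$ changes $\EE[vv^\top\mid C]$ by $O(P\sqrt{r(\omega)})$ in trace norm.

The diagonal entries of $\EE[\tilde v\tilde v^\top\mid C]$ equal $\EE\varphi^2$. For $\mu\ne\nu$, let $\rho=K_{\mu\nu}/\sqrt{K_{\mu\mu}K_{\nu\nu}}$. Mehler's formula gives
\begin{equation}
\EE[\tilde v_\mu\tilde v_\nu\mid C]=\rho+O(\rho^2)=K_{\mu\nu}+O(\omega|K_{\mu\nu}|).
\end{equation}
So this matrix differs from $K+(\EE\varphi^2-1)I$ by $O(\omega\|K\|_F)$ in Frobenius norm, and hence by $O(\omega P\|K\|)$ in trace norm. On the event $\omega>1/2$ we use $\|R\|_1=O(P(1+\|K\|))$. Since $\omega\to0$ in probability and $\EE\|K\|^2$ is bounded, \eqref{eq:bias} follows.

\paragraph*{Tests that use little information.} Let $\tilde S$ be a random variable with $I(Z;\tilde S\mid C,G)$ at most the right-hand side of~\eqref{eq:budget}. Let $T$ be a symmetric matrix that is a function of $(G,\tilde S)$, with $\|T\|\le1$. We claim that, for every $\eta>0$,
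\begin{equation}\label{eq:test}
\frac1P\big|\EE\langle R,T\rangle\big|\le c\,\eta+\frac{c_\eta}{\sqrt n}+o(1).
\end{equation}
The constants do not depend on $n$, $N$ or $P$, and $c$ does not depend on $\eta$.

Lemma~\ref{decouple} provides $Z'$, independent of $(C,G,\tilde S)$, with $\EE|Z-Z'|^2=O(P)$. Define $V'$ and $R'$ from $(C,Z')$. By independence and~\eqref{eq:bias},
\begin{equation}
\EE\langle R',T\rangle=\EE\big\langle\EE[R\mid C],T\big\rangle=o(P).
\end{equation}
By~\eqref{eq:gram}, $\|R-R'\|_1\le2\|\chi\|_\infty\sqrt{P/n}\,\|V-V'\|_F$.

Choose a bounded Lipschitz function $\varphi_\eta$ within distance $\eta$ of $\varphi$ in Gaussian $L^2$. The law of each $(CF)_{\mu i}/\sqrt D$ tends to $\cN(0,1)$ in total variation, uniformly in $\mu$. Replacing $\varphi$ by $\varphi_\eta$ therefore changes each of $V$ and $V'$ by at most $(\eta+o(1))\sqrt{nP}$ in expected Frobenius norm. After this replacement, $V$ is a Lipschitz function of $Z$ with constant at most $\mathrm{Lip}(\varphi_\eta)(1+\|K\|^{1/2})$. The Cauchy--Schwarz inequality gives
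\begin{equation}
\EE\|V-V'\|_F\le2(\eta+o(1))\sqrt{nP}+c'_\eta\sqrt P .
\end{equation}
This proves~\eqref{eq:test}.

\paragraph*{Comparing the tasks with further pixels.} Let $T=T(G,S)$ be the matrix sign of $\Kh_m-\Kh_0$, where $\Kh_m=\EE[K\mid G,S]$ and $\Kh_0=\EE[K\mid G]$. Then $P\tau_m=\EE\langle K-\Kh_0,T\rangle$. Since $K-R$ is a function of $Y$,
\begin{equation}\label{eq:split}
K-\Kh_0=\big(\EE[K\mid G,Y]-\EE[K\mid G]\big)+R-\EE[R\mid G,Y].
\end{equation}
The term $\EE\langle R,T\rangle$ is bounded by~\eqref{eq:test}, because $I(Z;S\mid C,G)=0$.

For the last term, draw $S'$ from the law of $S$ given $(G,Y)$, conditionally independently of everything else. Then
\begin{equation}
\EE\big\langle\EE[R\mid G,Y],T(G,S)\big\rangle=\EE\big\langle R,T(G,S')\big\rangle .
\end{equation}
Since $Y$ and $S$ are independent given $(C,G)$,
\begin{equation}
I(Z;S'\mid C,G)\le I(Z,C;S'\mid G)=I(Y;S'\mid G)=I(Y;S\mid G)\le I(C;S\mid G).
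\end{equation}
By~\eqref{eq:budget}, the bound~\eqref{eq:test} applies to this term too.

It remains to treat the first term of~\eqref{eq:split}. As a function of $N$, $\EE[K\mid G]$ is a martingale, and this term is its increment from $N$ to $N+n$. By orthogonality of increments, the expected squared Frobenius norms of these terms sum over $N$ to at most $n\,\EE\|K\|_F^2\le nP\,\EE\|K\|^2$. Using $\|\cdot\|_1\le\sqrt P\,\|\cdot\|_F$, we conclude that
\begin{equation}
\frac1{N_{\max}}\sum_{N=1}^{N_{\max}}\tau_m\le\sqrt{\frac{n\,\EE\|K\|^2}{N_{\max}}}+2c\,\eta+\frac{2c_\eta}{\sqrt n}+o(1).
\end{equation}
Let $P$ and $N_{\max}$ tend to infinity, then $n\to\infty$, and finally $\eta\to0$. \qed

\subsection{Proof of Property~\ref{deep}}

Given $H_{l-1}$, the number $K^{(l)}_{\mu\mu}$ is an average of $D$ copies of $g(u)^2$, with $u\sim\cN(0,K^{(l-1)}_{\mu\mu})$. As $g$ is Lipschitz, its conditional second moment is at most a constant times $1+(K^{(l-1)}_{\mu\mu})^2$. By induction $\kappa$ is bounded, and $\tr K/P$ is bounded in $L^2$. It remains to show that $\tau_m\to0$.

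Let $W$ collect all the weights. The law of $S$ given $(W,X)$ depends only on $K$, so $I(W;S\mid X)=O(P)$ by~\eqref{eq:budget}. Lemma~\ref{decouple} gives weights $W'$ that have the prior law, are independent of $(X,S)$, and satisfy $\EE|W-W'|^2=O(P)$. Use primes for the network with weights $W'$ on the same inputs. Then $\EE[K'\mid X,S]=\Kh_0$, so by convexity
\begin{equation}\label{eq:taudeep}
\tau_m\le\frac1P\,\EE\|K-K'\|_1 .
\end{equation}

The two networks satisfy $H_0=H_0'$ and
\begin{equation}
\|H_l-H'_l\|_F\le\mathrm{Lip}(g)\Big(\|K^{(l-1)}\|^{1/2}\,\|W_l-W'_l\|_F+\frac{\|W'_l\|}{\sqrt{d_{l-1}}}\,\|H_{l-1}-H'_{l-1}\|_F\Big).
\end{equation}
The second term vanishes for $l=1$. For $l\ge2$ the matrix $W'_l$ is a $D\times D$ Gaussian matrix, so $\|W'_l\|/\sqrt D$ is bounded in probability. By~\eqref{eq:top} and induction, $\|C-C'\|_F/\sqrt{PD}\to0$ in probability.

Both $\|C\|_F/\sqrt{PD}$ and $\|C'\|_F/\sqrt{PD}$ are bounded in probability. By~\eqref{eq:gram}, $\|K-K'\|_1/P\to0$ in probability. This ratio is at most $(\tr K+\tr K')/P$, so it is uniformly integrable. Hence~\eqref{eq:taudeep} tends to zero, and Lemma~\ref{crit} gives the first statement.

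For the second statement, condition on weights with $\max_l\|W_l\|=O(\sqrt D)$, an event whose probability tends to one. The rows of each $H_l$ are then i.i.d.\ images of a Gaussian vector under an odd map with bounded Lipschitz constant. They are therefore centred and sub-Gaussian with a bounded constant. For $l=0$ this gives the moment hypothesis.

A $P\times d$ matrix with such rows has operator norm $O(\sqrt P+\sqrt d)$ with probability tending to one~\cite[Thm.~5.39 and Rem.~5.40]{vershynin}. Hence $\|K^{(l)}\|=O(1+P/D)$ with probability tending to one. This is $o(D)$ when $P=o(D^2)$, so~\eqref{eq:top} holds. \qed

\end{document}
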